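# Surface tracking for the Poisson equation with bounded controls and vanishing cost: sharp tracking rates and concentration at points

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider distributed control of the Poisson equation with box constraints and a fidelity term on a smooth closed hypersurface, and let the cost of control $\nu$ tend to zero. The target lies in a space $X$ of functions with about three derivatives, and is attained by some control strictly inside the bounds. We prove that the tracking error is $O(\nu^{7/10})$ in 2D and $O(\nu^{2/3})$ in 3D. Among such targets for which the bounds matter, there is a set, open and dense in the norm of $X$, on which these rates are exact. On this set the scaled adjoint develops a Dirac mass on the surface and the limiting control is discontinuous. We also prove finite element error estimates for the limiting state constrained problem.

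## 1. Introduction

Let $\Omega\subset\mathbb R^n$, $n=2$ or $3$, be a smooth bounded convex domain. Let $\Gamma\subset\Omega$ be a smooth, compact, connected hypersurface without boundary. We study the problem

$$
\min\ \frac12\int_\Gamma (y-g)^2\,\mathrm dA+\frac\nu2\|\eta\|_{L^2(\Omega)}^2 \tag{1.1}
$$

subject to

$$
-\Delta y=\eta\ \text{ in }\Omega,\qquad y=0\ \text{ on }\partial\Omega,\qquad a\le\eta\le b.
$$

The bounds are finite, with $a\le0\le b$ and $a<b$. We write $u_\nu$, $y_\nu$ and $p_\nu$ for the optimal control, state and adjoint.

Brett, Dedner and Elliott [3] proposed this fidelity term as a cheaper substitute for the state constraint $y=g$ on $\Gamma$. They analysed its discretisation for fixed $\nu$ and left its relation to the state constrained problem open [3, Remark 3.4]. We determine that relation, and in particular how much accuracy is exchanged for a given saving in control.

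Our targets belong to a Banach space $X$, defined in Section 3, which contains $C^{3,\beta}(\Gamma)$ for every $\beta\in(0,1)$. We assume that they are *strictly reachable*, that is, attained by a control which stays a positive distance from $a$ and $b$. Let $u_0$ be the admissible control of least norm that attains $g$. If removing the bounds does not change $u_0$, the tracking error is $O(\nu)$. Otherwise we call the target *active*.

Table 1 summarises the estimates, which hold for every strictly reachable target in $X$. Our main result, Theorem 5.5, shows that the first two rows are exact for an open and dense set of active targets.

| | $n=2$ | $n=3$ |
|---|---|---|
| Tracking error in $L^2(\Gamma)$ | $O(\nu^{7/10})$ | $O(\nu^{2/3})$ |
| Saving $\lVert u_0\rVert^2-\lVert u_\nu\rVert^2$ | $O(\nu^{2/5})$ | $O(\nu^{1/3})$ |
| Control error $\lVert u_0-u_\nu\rVert$ | $O(\nu^{1/5})$ | $O(\nu^{1/6})$ |
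| Finite element error for $u_0$, with $\nu=\nu(h)$ | $O(h^{4/7-\varepsilon})$ | $O(h^{1/2-\varepsilon})$ |

*Table 1. Estimates for strictly reachable targets in $X$. The last two rows are not claimed to be sharp.*

The exponents come from a concentration effect. For the same open and dense set, the trace of $p_\nu/\nu$ on $\Gamma$ accumulates a fixed mass in a patch of diameter $O(\nu^{1/(n+3)})$. In the limit it has a Dirac mass, and $u_0$ is discontinuous there. This happens even for $C^\infty$ data. Informally, the state is analytic wherever the control is saturated, so it cannot follow fine features of $g$ there. A thin unsaturated layer therefore forms along $\Gamma$, and the adjoint concentrates where this layer pinches off.

Problems with tracking on small sets have mostly been analysed for fixed $\nu$; see [1, 4] for points and [11] for more general measures. The paper [14] treats boundary tracking for a Neumann problem, and [5] studies box constraints in a discretised source identification problem. Rates for constrained Tikhonov regularisation are usually derived from a projected source condition, possibly combined with an assumption on the active set [16, 17]. We assume neither. In fact the projected source condition fails for generic active targets.

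Two ingredients of our upper bounds have precedents. Testing with a normal derivative to bound boundary values goes back to Ryabykh's work on Bergman spaces (see [7]). Khavinson, McCarthy and Shapiro [12, Section 4] used this idea for best harmonic $L^1$ approximation in the disc. They also obtained regularity of analytic approximants from rotations, and gave an example of an unbounded harmonic approximant. Combining an $L^1$ bound with interpolation to estimate a constraint violation appears in [9] for inequality state constraints. To our knowledge the rates and the generic concentration proved here are new.

Section 2 collects notation and Section 3 formulates the problem. Section 4 proves the upper bounds, Section 5 proves concentration and sharpness, and Section 6 treats the discretisation.

## 2. Notation

Put $m=n-1$ and $d(x)=\operatorname{dist}(x,\Gamma)$. Balls $B_\rho(z)$ are closed, and $\Gamma_\rho(z)=\Gamma\cap B_\rho(z)$. For $z\in\Gamma$ and small $\rho$, the set $\Gamma_\rho(z)$ is convex in any fixed smooth chart. In a fixed collar of $\Gamma$ we use coordinates $(z,t)$, where $z\in\Gamma$ and $t$ is the signed distance.

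We write $\|\cdot\|$ for the $L^2(\Omega)$ norm, $\mathcal M$ for the finite signed measures on $\Gamma$, $\langle\cdot,\cdot\rangle$ for the pairing on $\Gamma$, and $\mathbb P$ for the projection onto $[a,b]$. Constants may change between lines. Those called $c_0,C_0$ depend only on $\Omega$ and $\Gamma$.

Let $S$ be the inverse of the Dirichlet Laplacian $-\Delta$. Let $E\varphi$ be the function that is harmonic in the two components of $\Omega\setminus\Gamma$, equals $\varphi$ on $\Gamma$ and vanishes on $\partial\Omega$. In terms of the Poisson kernel $K>0$,

$$
E\varphi(x)=\int_\Gamma K(x,z)\,\mathrm d\varphi(z),\qquad E^*\eta(z)=\int_\Omega K(x,z)\eta(x)\,\mathrm dx .
$$

Define $\Lambda$ by $-\Delta E\varphi=(\Lambda\varphi)\,\mathrm dA$, so that $\Lambda$ is the sum of the two Dirichlet-to-Neumann maps. Green's formula gives

$$
E^*\eta=\Lambda(S\eta|_\Gamma). \tag{2.1}
$$

Finally, set $E_t\varphi=(E\varphi)(\cdot,t)$ and $D=(1-\Delta_\Gamma)^{1/2}$.

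We use two groups of standard facts. The first concerns the kernel [6, 13]. We have $0\le1-E1\le C_0d$ and

$$
|\nabla_z^jK(x,z)|\le \frac{C_0\,d(x)}{|x-z|^{n+j}}\quad(0\le j\le3),\qquad K(x,z)\ge\frac{c_0\,d(x)}{|x-z|^n}, \tag{2.2}
$$

where the lower bound holds for $x$ in the collar. In particular, for small $\rho$,

$$
\int_{\Gamma_{3\rho/2}(z)}K(x,\cdot)\,\mathrm dA\ge c_0\qquad\text{for }x\in B_\rho(z)\setminus\Gamma. \tag{2.3}
$$

The second comes from the calculus of Poisson operators [2], [8, Chapters 10–11]. Let $\mathrm{OPS}^k$ denote the pseudodifferential operators on $\Gamma$ of order $k$ and type $(1,0)$. The operators $\Lambda$ and $E^*E$ are positive, elliptic and invertible, of orders $1$ and $-1$, and $\Lambda-2D\in\mathrm{OPS}^0$. On each side of $\Gamma$, the Poisson operators $E_t$ and $e^{-|t|D}$ have the same principal symbol. Thus

$$
E_t=e^{-|t|D}+Q_t,\qquad |t|^j\partial_t^kQ_t\ \text{ is bounded in }\mathrm{OPS}^{k-j-1}\quad(j,k\ge0). \tag{2.4}
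$$

Operators of negative order have integrable kernels and are compact from $\mathcal M$ to $L^1(\Gamma)$. Suppose that $R_t$ is bounded in $\mathrm{OPS}^0$ and $|t|R_t$ in $\mathrm{OPS}^{-1}$. Then $|t|^{1/2}R_t$ is bounded in $\mathrm{OPS}^{-1/2}$, so

$$
\|R_t\varphi\|_{L^1(\Gamma)}\le C|t|^{-1/2}[\varphi],\qquad [\varphi]:=\|D^{-1/4}\varphi\|_{L^1(\Gamma)}. \tag{2.5}
$$

This applies to $E_t$. Away from $\Gamma$ the kernel is smooth, and hence $\|E\varphi\|_{L^1(\Omega)}\le C[\varphi]$. In particular $E$ maps weak-\* convergent sequences in $\mathcal M$ to convergent sequences in $L^1(\Omega)$.

We also need to compare $\varphi$ with $E_t\varphi$. If $|\psi|+\rho|\nabla\psi|\le1$ on $\Gamma$, with $\rho$ small and $|t|\le\rho$, then

$$
|\langle E_t\varphi-\varphi,\psi\rangle|\le C_0(|t|/\rho)^{1/2}\|\varphi\|_{\mathcal M}. \tag{2.6}
$$

Indeed $E_t^*1=1+O(|t|)$ by (2.4), and we integrate $|\psi(z)-\psi(z')|\le C_0(|z-z'|/\rho)^{1/2}$ against the bound (2.2). Consequently a measure is determined by its extension to either side of $\Gamma$.

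## 3. Problem formulation

Let $U_{ad}=\{\eta\in L^2(\Omega):a\le\eta\le b\}$ and $f=\Lambda g$. By [3, Theorems 3.1 and 3.2], problem (1.1) has a unique solution. It satisfies $u_\nu=\mathbb P(-p_\nu/\nu)$, where $p_\nu\in H^1_0(\Omega)$ solves $-\Delta p_\nu=(y_\nu-g)\,\mathrm dA$. Put $\varphi_\nu=-\nu^{-1}p_\nu|_\Gamma$. Using (2.1), these conditions become

$$
u_\nu=\mathbb P(E\varphi_\nu),\qquad \nu\Lambda\varphi_\nu=g-y_\nu|_\Gamma,\qquad \nu\Lambda^2\varphi_\nu+E^*u_\nu=f. \tag{3.1}
$$

The state constrained problem is

$$
\min\ \tfrac12\|\eta\|^2\quad\text{over }\eta\in U_{ad}\text{ with }S\eta|_\Gamma=g. \tag{3.2}
$$

Its constraint is equivalent to $E^*\eta=f$. When it is feasible, it has a unique solution $u_0$.

Our space of targets is

$$
X=\{g:\Lambda g\in C^2(\Gamma)\},\qquad \|g\|_X=\|\Lambda g\|_{C^2(\Gamma)}.
$$

This is a Banach space in which $C^\infty(\Gamma)$ is dense, and $C^{3,\beta}\subset X\subset C^{2,\beta}$ for $0<\beta<1$.

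Let $\mathcal R$ be the set of strictly reachable targets. These are the $g\in X$ with $g=S\bar u|_\Gamma$ and $a+\theta\le\bar u\le b-\theta$ for some $\bar u$ and some $\theta>0$. We call a subset of $\mathcal R$ *uniform* if it is bounded in $X$ and one value of $\theta$ serves for all its elements.

Without bounds, the control of least norm attaining $g$ is $E\hat\varphi$, where $\hat\varphi=(E^*E)^{-1}f$. The set of active targets is

$$
\mathcal A=\{g\in\mathcal R:E\hat\varphi\notin U_{ad}\}.
$$

**Lemma 3.1.** *Every $g\in\mathcal R$ has a uniform neighbourhood in $X$. The set $\mathcal A$ is open and nonempty.*

*Proof.* A small element of $X$ extends to a small $G\in C_c^2(\Omega)$, and is attained by the small bounded control $-\Delta G$. This proves the first statement.

By the maximum principle, $E\hat\varphi\in U_{ad}$ if and only if $a\le\hat\varphi\le b$. The map $g\mapsto\hat\varphi$ is continuous from $X$ to $C(\Gamma)\cap H^1(\Gamma)$, so $\mathcal A$ is open.

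By symmetry suppose $b>0$, and take $g=bS1|_\Gamma$. Then $E^*(b-E\hat\varphi)=0$. If $\hat\varphi\le b$, positivity of $K$ gives $E\hat\varphi\equiv b$, contradicting the boundary condition. So $\max\hat\varphi>b$, and $\tau S1|_\Gamma\in\mathcal A$ for $\tau$ slightly smaller than $b$. ∎

## 4. The limit of vanishing cost

From now on $\nu\le1$ and $\ell=\nu^{1/(n+3)}$.

**Lemma 4.1.** *For $\nu>0$ and $g$ in a uniform set,*

$$
\|\varphi_\nu\|_{L^1(\Gamma)}\le C,\qquad \|\varphi_\nu\|_{H^j(\Gamma)}\le C\ell^{-j-m/2}\quad(j=0,1,2),
$$

*with $C$ independent of $g$ and $\nu$.*

*Proof.* Drop the subscript and put $q=E\varphi$. As $u$ is bounded, $y\in C^{1,\beta}$, so (3.1) gives $\varphi\in C^{2,\beta}(\Gamma)$. This justifies the computations below.

Testing the last equation in (3.1) with $\varphi$ gives

$$
\nu\|\Lambda\varphi\|_{L^2(\Gamma)}^2+\int_\Omega(\mathbb P(q)-\bar u)q=0 .
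$$

The integrand is at least $\theta|q|-C$. Hence

$$
\|q\|_{L^1(\Omega)}+\nu\|\varphi\|_{H^1(\Gamma)}^2\le C. \tag{4.1}
$$

Define $\Psi$ by $\Psi(0)=0$ and $\Psi'=\mathbb P-\frac{a+b}2$. It is convex, and $\Psi(\tau)-\frac{b-a}2|\tau|$ is bounded. Put $\tilde f=f-\frac{a+b}2E^*1$, which is bounded in $C^2$. For $j=1,2$, testing with $D^j\varphi$ gives

$$
\nu\langle\Lambda^2\varphi,D^j\varphi\rangle+\int_\Omega\Psi'(q)\,ED^j\varphi=\langle\tilde f,D^j\varphi\rangle. \tag{4.2}
$$

Since $\Lambda^2-4D^2\in\mathrm{OPS}^1$, the first term is at least $c\nu\|\varphi\|^2_{H^{1+j/2}}-C$ by (4.1). For the second term, (2.4) gives

$$
E_tD=-\partial_{|t|}E_t+(Q_tD+\partial_{|t|}Q_t),\qquad E_tD^2=D^2E_t+(Q_tD^2-D^2Q_t).
$$

Both remainders in parentheses satisfy the hypotheses of (2.5). Let $\chi(z,t)\ge0$ be the Jacobian of the collar coordinates times a cutoff in $t$ that equals $1$ near $t=0$. Then

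$$
\int_\Omega\Psi'(q)\,ED\varphi=-\iint\chi\,\partial_{|t|}\Psi(q)\,\mathrm dA\,\mathrm dt+O([\varphi])=2\int_\Gamma\Psi(\varphi)\,\mathrm dA+O([\varphi]).
$$

Also $|\langle\tilde f,D\varphi\rangle|\le\|D^{5/4}\tilde f\|_\infty[\varphi]\le C[\varphi]$. So (4.2) with $j=1$ yields $\|\varphi\|_{L^1}\le C(1+[\varphi])$.

The operator $D^{-1/4}:\mathcal M\to L^1$ is compact and $E$ is injective. The usual contradiction argument therefore gives

$$
[\varphi]\le\varepsilon\|\varphi\|_{L^1(\Gamma)}+C_\varepsilon\|q\|_{L^1(\Omega)}\qquad\text{for every }\varepsilon>0.
$$

With (4.1) this proves the $L^1$ bound.

For $j=2$, integration by parts along $\Gamma$ gives

$$
\int_\Omega\Psi'(q)\,ED^2\varphi=\iint\Big(\chi\Psi''(q)|\nabla_\Gamma q|^2+\chi\Psi'(q)q-\Psi(q)\Delta_\Gamma\chi\Big)\mathrm dA\,\mathrm dt+O([\varphi])\ge-C .
$$

The right side of (4.2) is at most $C\|\tilde f\|_{C^2}\|\varphi\|_{L^1}$. Hence $\nu\|\varphi\|_{H^2}^2\le C$, which is the stated $H^2$ bound. The other two follow from the Gagliardo–Nirenberg inequality

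$$
\|\varphi\|_{H^j}\le C\|\varphi\|_{H^2}^{(m+2j)/(m+4)}\|\varphi\|_{L^1}^{(4-2j)/(m+4)}. \qquad ∎
$$

**Lemma 4.2.** *For $g\in\mathcal R$ there is exactly one $\varphi_0\in\mathcal M$ with $E^*\mathbb P(E\varphi_0)=f$, and $u_0=\mathbb P(E\varphi_0)$. The measures $\varphi_0$ are bounded on uniform sets.*

*Moreover, let $g_k$ lie in a uniform set, let $\Lambda g_k\to f$ uniformly, and let $0\le\nu_k\to0$. Then the solutions for $(g_k,\nu_k)$ satisfy $\varphi_k\to\varphi_0$ weak-\* and $u_k\to u_0$ in $L^2(\Omega)$.*

*Proof.* By Lemma 4.1, $\varphi_\nu$ has a weak-\* limit point, and $\nu\Lambda^2\varphi_\nu\to0$ in $L^2(\Gamma)$. Along the subsequence $E\varphi_\nu$ converges in $L^1$, so $u_\nu$ converges in $L^2$. Hence the limit solves the equation and obeys the same bound in $\mathcal M$.

Let $\varphi$ be any solution, and put $q=E\varphi$ and $u=\mathbb P(q)$. For $\eta$ feasible in (3.2),

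$$
\int_\Omega u(\eta-u)\ge\int_\Omega q(\eta-u)=\langle\varphi,E^*(\eta-u)\rangle=0 .
$$

So $u=u_0$.

The open set $\{a<q<b\}$ is nonempty. Otherwise $q\ge b$ or $q\le a$ on each side of $\Gamma$, and by (2.6) the same alternative holds on both. Then $u_0-\bar u$ has a strict sign, contradicting $E^*(u_0-\bar u)=0$. The extension of any other solution agrees with $q$ on this open set, and hence on one whole side of $\Gamma$. This proves uniqueness.

The last statement follows from the same compactness argument and uniqueness. ∎

**Theorem 4.3.** *For every $g\in\mathcal R$ and $0<\nu\le1$,*

$$
\|y_\nu-g\|_{L^2(\Gamma)}\le C\nu^{\frac{n+5}{2n+6}},\qquad \|u_0-u_\nu\|^2\le\|u_0\|^2-\|u_\nu\|^2\le C\nu^{\frac2{n+3}} .
$$

*The constant is independent of $\nu$, and of $g$ within a uniform set.*

*Proof.* Put $r_\nu=\|y_\nu-g\|_{L^2(\Gamma)}=\nu\|\Lambda\varphi_\nu\|_{L^2(\Gamma)}$. The first estimate is Lemma 4.1 with $j=1$. Let

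$$
J_\nu(\eta)=\tfrac12\|\eta\|^2+\tfrac1{2\nu}\|S\eta-g\|_{L^2(\Gamma)}^2,\qquad W_\nu=J_\nu(u_\nu),\qquad W_0=\tfrac12\|u_0\|^2 .
$$

As a function of $1/\nu$, $W_\nu$ is concave with supergradient $r_\nu^2/2$. Also $\frac12\|u_\nu\|^2\le W_\nu\le W_0$, so $W_\nu\to W_0$ by Lemma 4.2. Therefore

$$
W_0-W_\nu=\int_0^\nu\frac{r_\tau^2}{2\tau^2}\,\mathrm d\tau\le C\ell^2. \tag{4.3}
$$

Optimality of $u_\nu$ gives

$$
J_\nu(\eta)-W_\nu\ge\tfrac12\|\eta-u_\nu\|^2+\tfrac1{2\nu}\|S\eta-y_\nu\|_{L^2(\Gamma)}^2\qquad\forall\eta\in U_{ad}. \tag{4.4}
$$

Taking $\eta=u_0$ we obtain

$$
\|u_0-u_\nu\|^2+\frac{2r_\nu^2}\nu\le\|u_0\|^2-\|u_\nu\|^2=2(W_0-W_\nu)+\frac{r_\nu^2}\nu\le C\ell^2. \tag{4.5}
$$

This completes the proof. ∎

**Remark 4.4.** If $g\in\mathcal R\setminus\mathcal A$, then $\varphi_0=\hat\varphi\in H^1(\Gamma)$. Subtract the equations for $\varphi_\nu$ and $\varphi_0$ and test with their difference. Monotonicity of $\mathbb P$ gives $\|\Lambda\varphi_\nu\|_{L^2}\le\|\Lambda\varphi_0\|_{L^2}$, so $r_\nu=O(\nu)$.

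## 5. Concentration at points

We work with the upper bound $b$. The lower bound is treated by changing signs. For $\nu\ge0$ write $\varphi=\varphi_\nu$ and

$$
q=E\varphi,\qquad w=b-\mathbb P(q)\ge0,\qquad s=bE^*1-f\in C^2(\Gamma),\qquad \xi=\nu\Lambda^2\varphi ,
$$

with $\xi=0$ if $\nu=0$. Then $E^*w=s+\xi$. Removing the contribution of $w$ outside a ball gives

$$
s_{z,\rho}:=s-E^*(w1_{\Omega\setminus B_\rho(z)})=E^*(w1_{B_\rho(z)})-\xi. \tag{5.1}
$$

This function is $C^2$ on the part of $\Gamma$ interior to the ball.

We first show that, for $\nu=0$, it has a limiting Hessian at typical points where $\varphi_0$ exceeds $b$. We then make this Hessian positive definite by perturbing the target. Finally we show that positive definiteness forces concentration.

### 5.1. Thin layers

Fix $\gamma=1/60$, so that $2\gamma(n^2+n+1)<1/2$.

**Lemma 5.1.** *For each $L\ge1$ there is $\rho_L>0$ with the following property. Let $z\in\Gamma$, $\rho\le\rho_L$ and $N\ge1/L$. Suppose that*

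1. *$|q-b|\le LN(\rho/d)^m$ in $B_{5\rho}(z)$;*
2. *on each side of $\Gamma$, some point of $B_{2\rho}(z)$ has $d\ge\rho/L$ and $q-b\ge N/L$;*
3. *$\int_{B_{5\rho}(z)}w\le L\rho^{n+1/2}$.*

*Then $q>b$ in $B_{3\rho}(z)\cap\{d\ge\rho^{1+\gamma}\}$.*

*Proof.* Put $\theta=\rho^{2\gamma}$. Let $x\in B_{4\rho}(z)$ with $d(x)\ge\theta\rho$. By (1) and the interior gradient estimate, $|\nabla q|\le CN\theta^{-n}\rho^{-1}$ on $B_{\theta\rho/4}(x)$.

If $q(x)<b-\theta N$, then $w\ge c\theta$ on a ball of radius $c\theta^{n+1}\rho$. This gives $\int_{B_{5\rho}(z)} w\ge c\theta^{n^2+n+1}\rho^n$, which contradicts (3) for small $\rho$.

So the harmonic function $v=q-b+\theta N$ is nonnegative in $B_{4\rho}(z)\cap\{d\ge\theta\rho\}$. By (2) and Harnack's inequality, $v\ge cN$ in $B_{7\rho/2}(z)\cap\{d\ge\rho/20\}$. Hopf's barrier, in balls of radius $\rho/5$ tangent to $\{d=\theta\rho\}$, now gives

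$$
v\ge cN(d/\rho-\theta)\quad\text{in }B_{3\rho}(z)\cap\{d\ge\theta\rho\}.
$$

Thus $q>b$ when $d\ge C\theta\rho$, and $C\theta\le\rho^\gamma$ for small $\rho$. ∎

### 5.2. Contact points

In this subsection and the next, $\nu=0$. Let $\mu=\varphi_0-b\,\mathrm dA$, with Jordan decomposition $\mu^+-\mu^-$. A constant $\delta>0$, depending only on $\Omega$ and $\Gamma$, will be fixed in the next proof. For $0<r<1$, call $z\in\Gamma$ an *$r$-contact point* if

$$
\mu^-(\Gamma_\rho(z))\le\delta\,\mu^+(\Gamma_\rho(z)),\qquad \mu^+(\Gamma_\rho(z))\ge r\rho^m\qquad\text{for }0<\rho\le r. \tag{5.2}
$$

A *contact point* is an $r$-contact point for some $r$. By the differentiation theorem for Radon measures [15, Chapter 2], $\mu^+$-almost every point is a contact point.

**Lemma 5.2.** *Let $g$ lie in a uniform set and let $z$ be an $r$-contact point. There are $C,\rho_0>0$, depending only on that set and on $r$, such that for $\rho\le\rho_0$,*

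$$
\int_{B_\rho(z)}w\le C\rho^{m+2},\qquad w=0\ \text{ in }B_\rho(z)\cap\{d\ge\rho^{1+\gamma}\}.
$$

*Proof.* Set

$$
N^\pm=\int_\Gamma\frac{\rho\,\mathrm d\mu^\pm(z')}{(\rho+|z'-z|)^n}=\int_0^\infty\frac{n\rho\,\mu^\pm(\Gamma_\tau(z))}{(\rho+\tau)^{n+1}}\,\mathrm d\tau .
$$

By (5.2), $N^+\ge2^{-n}r$ and $N^-\le\delta N^++C\rho\le2\delta N^+$ for small $\rho$. Let $x\in B_{5\rho}(z)$ and $\theta=d(x)/\rho$. Then (2.2) gives

$$
c_0\theta N^\pm\le E\mu^\pm(x)\le C_0\theta^{-m}N^\pm .
$$

Also $q-b=E\mu+O(d)$. Given $\theta_*\in(0,1)$, we can therefore choose $\delta$, depending only on $\theta_*$ and the geometry, so that

$$
q(x)-b\ge\tfrac12c_0\theta N^+\qquad\text{if }\theta\ge\theta_*\text{ and }\rho\le\rho_0 .
$$

Hypotheses (1) and (2) of Lemma 5.1 thus hold with $N=N^+$. Moreover $d(x)<\theta_*|x-z|$ wherever $w(x)>0$ in $B_{\rho_0}(z)$.

To verify (3), use graph coordinates over the tangent plane at $z$. Let $T_\rho\psi$ be the mean of $\psi$ over the coordinate ball of radius $2\rho$, minus $\psi(z)$. This functional annihilates affine functions, so

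$$
\int_\Omega w(x)\,T_\rho K(x,\cdot)\,\mathrm dx=T_\rho s\le C\rho^2 .
$$

By (2.2) and (2.3), using Taylor's theorem when $|x-z|\ge10\rho$,

$$
T_\rho K(x,\cdot)\ge c_0\rho^{-m}1_{B_\rho(z)}(x)-\frac{C_0\,d(x)}{|x-z|^n}\min\Big(1,\frac{\rho^2}{|x-z|^2}\Big).
$$

Put $\rho_i=2^{-i}\rho_0$ and $\alpha_i=\rho_i^{-m}\int_{B_{\rho_i}(z)}w$. Let $\theta_i\le\theta_*$ bound $d(x)/|x-z|$ on the part of $B_{\rho_i}(z)\setminus B_{\rho_{i+1}}(z)$ where $w>0$. The last two inequalities give

$$
\alpha_j\le C\rho_j^2+C_0\sum_{i\ge0}\theta_i\alpha_i\min(1,4^{i-j}). \tag{5.3}
$$

Fix $\theta_*\le1/(10C_0)$, with this value of $C_0$. This also fixes $\delta$.

For $\varepsilon>0$ the weights $\omega_i=\rho_i^{3/2}+\varepsilon\rho_i$ satisfy $\sum_i\omega_i\min(1,4^{i-j})\le5\omega_j$. Since $w$ is bounded, $\sup_i\alpha_i/\omega_i$ is finite. We may therefore absorb the sum in (5.3) and let $\varepsilon\to0$, obtaining $\alpha_j\le C\rho_j^{3/2}$. This is hypothesis (3).

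Lemma 5.1 now gives the second assertion for all small $\rho$, so we may take $\theta_i\le C\rho_i^\gamma$. By (5.3), a bound $\alpha_j\le C\rho_j^\beta$ improves to $\alpha_j\le C\rho_j^{\min(2,\beta+\gamma)}$ whenever $\beta+\gamma\ne2$. We can always avoid equality by decreasing $\beta$ slightly. Finitely many repetitions prove the first assertion. ∎

We record some consequences in a fixed chart, with the same uniformity of constants. Summing over dyadic shells gives, for $j=0,1,2$,

$$
\int_{B_\rho(z)}\frac{w\,d}{|x-z|^{n+j}}\le C\rho^{2-j+\gamma},\qquad \int_{\Omega\setminus B_\rho(z)}\frac{w\,d}{|x-z|^{n+3}}\le C\rho^{\gamma-1}. \tag{5.4}
$$

At a contact point we can therefore define

$$
F(z)=\int_\Omega w(x)\nabla_z^2K(x,z)\,\mathrm dx,\qquad M(z)=\nabla^2s(z)-F(z).
$$

Both are continuous on the set of $r$-contact points. By (2.2), (5.1) and (5.4),

$$
\begin{gathered}
|\nabla^2s_{z,\rho}-\nabla^2s+F(z)|\le C\rho^\gamma\quad\text{on }\Gamma_{2\rho/3}(z),\\
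0\le s_{z,\rho}(z)\le C\rho^{2+\gamma},\qquad |\nabla s_{z,\rho}(z)|\le C\rho^{1+\gamma/2}.
\end{gathered} \tag{5.5}
$$

The gradient bound follows from the other two by expanding the nonnegative function $s_{z,\rho}$ at distance $\rho^{1+\gamma/2}$ from $z$. Expanding it at $z+v$, with $\rho=C|v|$, gives for small $v$

$$
s(z+v)-s(z)-\nabla s(z)\cdot v-\tfrac12F(z)v\cdot v\ge-C|v|^{2+\gamma/2}. \tag{5.6}
$$

In particular $M(z)\ge0$. As $\rho\to0$, we have $\nabla^2s_{z,\rho}(z)\to M(z)$ and $\nabla s_{z,\rho}(z)\to0$. So $M(z)$ transforms as a quadratic form, and its rank does not depend on the chart.

### 5.3. Perturbation of the target

**Lemma 5.3.** *Let $\mathcal U\subset\mathcal R$ be a nonempty open set on which $\mu^+\ne0$. Then some target in $\mathcal U$ has a contact point $z_*$ with $M(z_*)>0$ and $\varphi_0(\{z_*\})>0$.*

*Proof.* We may assume that $\mathcal U$ is uniform. By Lemma 4.2 the function $g\mapsto\mu^-(\Gamma)$ is lower semicontinuous. By Baire's theorem its points of continuity form a dense set $\mathcal C\subset\mathcal U$. At these points $g\mapsto\mu^-$ is weak-\* continuous, because any limit of the negative parts dominates $\mu^-$ and has the same mass.

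Let $j(g)$ be the $\mu^+$-essential supremum of the rank of $M$. Choose $g\in\mathcal C$ with $j=j(g)$ maximal. We claim that $j=m$.

Suppose $j<m$. Then there is a compact set $Z$ of contact points in one chart, with $\mu^+(Z)>0=\mu^-(Z)$, on which $M$ has rank $j$. After shrinking $Z$ and relabelling coordinates, we may assume that at each point of $Z$ the kernel of $M$ contains a vector with nonzero first coordinate.

Let $Z_\tau$ be the closed $\tau$-neighbourhood of $Z$. Consider another target, with measure $\tilde\mu$, and let $r\le r_1$. Each point of $Z_{r_1}$ that is not an $r$-contact point for it is the centre of a ball of radius $\rho\le r$ with

$$
\tilde\mu^+(\Gamma_\rho)\le\delta^{-1}\tilde\mu^-(\Gamma_\rho)+r\rho^m .
$$

By Besicovitch's covering theorem, these points have $\tilde\mu^+$-measure at most

$$
C_0\big(\delta^{-1}\tilde\mu^-(Z_{2r_1})+r\big).
$$

Since $g\in\mathcal C$, we can fix $r_1$, $r$ and a neighbourhood $\mathcal V\subset\mathcal U$ of $g$ so that this is at most $\frac12\mu^+(Z)$ throughout $\mathcal V$.

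Let $\chi$ be a cutoff in the chart, equal to $1$ near $Z$, and let $z^1$ be the first coordinate. Fix a small $\tau>0$. For large $k$ choose $g_k\in\mathcal C\cap\mathcal V$ whose functions $s_k$ satisfy

$$
\big\|s_k-s-\tau k^{-2}\chi\,(1-\cos kz^1)\big\|_{C^2}\le1/k .
$$

This is possible because the oscillating term has $C^2$ norm $O(\tau)$. Since $s_k\to s$ uniformly, Lemma 4.2 gives $\mu_k\to\mu$ weak-\* and $w_k\to w$ in $L^2$.

By lower semicontinuity on open sets, there are $\varepsilon_k\to0$ with $\mu_k^+(Z_{\varepsilon_k})>\frac12\mu^+(Z)$. As $j(g_k)\le j$, we can select an $r$-contact point $z_k\in Z_{\varepsilon_k}$ of $g_k$ at which $M_k$ has rank at most $j$.

Along a subsequence, $z_k\to z\in Z$ and $kz_k^1\to\alpha$ modulo $2\pi$. The uniform bound (5.4) gives $F_k(z_k)\to F(z)$. Apply (5.6) at $z_k$ with increment $v/k$, multiply by $k^2$ and pass to the limit:

$$
\tfrac12M(z)v\cdot v+\tau\big(\cos\alpha-\cos(\alpha+v^1)-v^1\sin\alpha\big)\ge0\qquad\forall v\in\mathbb R^m .
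$$

On $\ker M(z)$ the coordinate $v^1$ takes every real value. Hence $\sin\alpha=0$ and $\cos\alpha=1$. It follows that

$$
M_k(z_k)\to M(z)+\tau\,e_1\otimes e_1 .
$$

The limit has kernel $\ker M(z)\cap e_1^\perp$, and so has rank $j+1$. This contradicts the choice of $z_k$ and proves the claim.

Thus, for some $r$, the $r$-contact points of $g$ with $M>0$ have positive $\mu^+$-measure. Each such point $z$ is isolated among the $r$-contact points. Indeed, if $z'$ were another and $\rho=2|z'-z|$ were small, (5.5) would give

$$
c\rho^2\le s_{z,\rho}(z')\le s_{z',2\rho}(z')\le C\rho^{2+\gamma}.
$$

So this set is countable, and one of its points is an atom of $\mu^+$. ∎

### 5.4. Concentration for positive cost

**Lemma 5.4.** *Suppose $g_*\in\mathcal R$ has a point $z_*$ as in Lemma 5.3. Then for all $g$ in a neighbourhood of $g_*$:*

1. *$\|\varphi_\nu\|_{L^2(\Gamma)}\ge c\,\ell^{-m/2}$ for all small $\nu>0$;*
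2. *$\varphi_0$ has an atom $\bar z$, and $u_0=b$ on open sets arbitrarily close to $\bar z$;*
3. *$\liminf_{x\to\bar z}E\varphi_0(x)<b$, and this limit inferior is $-\infty$ if $n=3$.*

*Proof.* Use graph coordinates at $z_*$. Let $3\kappa$ be the mass of the atom, and choose $\lambda\in(0,\frac12)$ with $2\lambda I<M(z_*)<(2\lambda)^{-1}I$. For $\nu\ge0$ and $g$ in a uniform neighbourhood of $g_*$, Lemmas 4.1 and 4.2 give

$$
\|\varphi\|_{\mathcal M}\le C,\qquad \|\xi\|_{L^2(\Gamma)}\le C\ell^{2+m/2},\qquad \int_\Gamma|\xi|\,\mathrm d|\varphi|\le C\ell^2. \tag{5.7}
$$

We follow the mass of $\varphi$ through balls with radii $\rho_j=10^{-j}\rho_0$ and centres $z_j$, starting from $z_0=z_*$. Let $\zeta_j$ be the rescaling of a fixed radial cutoff with values in $[0,1]$, supported in $B_{\rho_j}(z_j)$ and equal to $1$ on $B_{\rho_j/2}(z_j)$. In this proof put

$$
w_j=w1_{B_{3\rho_j}(z_j)},\qquad s_j=s_{z_j,3\rho_j}=E^*w_j-\xi,\qquad \varepsilon_j=\rho_j^{\gamma/(n+1)}+\ell/\rho_j .
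$$

The induction hypotheses are

$$
\int_{B_{5\rho_j}(z_j)}w\le C_1\rho_j^{m+2},\qquad \langle\varphi,\zeta_j\rangle\ge\kappa,\qquad \lambda I\le\nabla^2s_j\le\lambda^{-1}I\ \text{ on }\Gamma_{2\rho_j}(z_j). \tag{5.8}
$$

We claim the following, provided $C_1$ is large in terms of $\lambda$ and the geometry. If (5.8) holds and $\varepsilon_j$ is small, then there is $z_{j+1}\in\Gamma_{\rho_j}(z_j)$ for which the first condition in (5.8) holds at level $j+1$, and

$$
\langle\varphi,\zeta_{j+1}\rangle\ge\langle\varphi,\zeta_j\rangle-C\varepsilon_j,\qquad |\nabla^2(s_{j+1}-s_j)|\le C\varepsilon_j\ \text{ on }\Gamma_{2\rho_{j+1}}(z_{j+1}). \tag{5.9}
$$

Constants may depend on $C_1,\kappa,\lambda$, but not on $j$, $\rho_0$, $g$ or $\nu$. In Steps 1–4 we write $\rho,\zeta,\varepsilon$ without the index.

*Step 1: bounds for $s_j$.* By (5.7) and (5.8), the $L^1$ norm of $s_j$ on $\Gamma_{2\rho}(z_j)$ is at most $C\rho^{m+2}$. With the Hessian bound, this gives $|s_j|+\rho|\nabla s_j|\le C\rho^2$ there.

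Suppose $s_j=-\beta\rho^2<0$ at some point of this set. Then $\xi\ge-s_j\ge\beta\rho^2/2$ on a set of measure at least $c(\beta\rho)^m$. By (5.7), $\beta^{m+2}\le C(\ell/\rho)^{m+4}$. Hence

$$
s_j\ge-C\varepsilon\rho^2\quad\text{on }\Gamma_{2\rho}(z_j). \tag{5.10}
$$

*Step 2: the layer is thin.* We apply Lemma 5.1 with $N=\rho^{-m}$. Hypothesis (1) follows from $|q|\le Cd^{-m}$, and (3) from (5.8). For $t=\pm\theta\rho$, with $\theta$ small and fixed, (2.6) gives $\langle E_t\varphi,\zeta\rangle\ge\kappa/2$. So $q\ge c\rho^{-m}$ at a point on each side, which gives (2) for small $\rho$.

Therefore $w_j$ vanishes where $d\ge\rho^{1+\gamma}$. Moreover $\tilde\varphi:=E_{\rho^{1+\gamma}}\varphi$ is nonnegative on $\Gamma_{2\rho}(z_j)$.

*Step 3: the mass lies near the minimum of $s_j$.* As $q<b$ wherever $w>0$, we have $\int\zeta w_jq\le b\int w_j\le C\rho^{m+2}$. Next,

$$
\langle\varphi,\zeta E^*w_j\rangle-\int_\Omega\zeta w_jq=\iint\big(\zeta(z)-\zeta(x)\big)K(x,z)w_j(x)\,\mathrm dx\,\mathrm d\varphi(z).
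$$

Put $\vartheta=\rho^{\gamma/(n+1)}$. The region $|x-z|\le\vartheta\rho$ contributes at most

$$
C\vartheta\int_{\Gamma_{2\rho}(z_j)}(s_j+\xi)\,\mathrm d|\varphi|\le C\vartheta\rho^2 .
$$

In the remaining region, Step 2 gives $K\le C\rho^{1+\gamma}(\vartheta\rho)^{-n}=C\vartheta\rho^{-m}$ wherever $w_j>0$. This also contributes at most $C\vartheta\rho^2$. Using (5.7) to remove $\xi$, and then (2.6), we obtain

$$
\int_\Gamma\zeta s_j\tilde\varphi\,\mathrm dA\le C\varepsilon\rho^2,\qquad \kappa/2\le\int_\Gamma\zeta\tilde\varphi\,\mathrm dA\le C .
$$

Let $z_{j+1}$ minimise $s_j$ on $\Gamma_\rho(z_j)$, which is convex in the chart. On this set $s_j(z)\ge s_j(z_{j+1})+c|z-z_{j+1}|^2$. With (5.10) and $\tilde\varphi\ge0$ we conclude that

$$
|s_j(z_{j+1})|+\int_\Gamma\zeta\,|z-z_{j+1}|^2\tilde\varphi\,\mathrm dA\le C\varepsilon\rho^2. \tag{5.11}
$$

*Step 4: the next scale.* We have $\zeta_{j+1}\ge\zeta\,(1-400|z-z_{j+1}|^2/\rho^2)$. Integrating against $\tilde\varphi$, and using (5.11) and (2.6), gives the first estimate in (5.9).

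The function $w_j-w_{j+1}$ is nonnegative and vanishes within distance $\rho/10$ of $\Gamma_{2\rho_{j+1}}(z_{j+1})$. On that set, (2.2) and Step 2 give

$$
|\nabla^2E^*(w_j-w_{j+1})|\le C\rho^{1+\gamma}\rho^{-n-2}\rho^{m+2}=C\rho^\gamma .
$$

This is the second estimate in (5.9).

For $z_{j+1}+v\in\Gamma_{3\rho/4}(z_{j+1})$, the Hessian bound, (5.10) and (5.11) give

$$
s_j(z_{j+1}+v)\le2s_j(z_{j+1})-s_j(z_{j+1}-v)+\lambda^{-1}|v|^2\le\lambda^{-1}\rho^2
$$

when $\varepsilon$ is small. By (2.3) and (5.7),

$$
\int_{B_{\rho/2}(z_{j+1})}w\le C_0\int_{\Gamma_{3\rho/4}(z_{j+1})}(s_j+\xi)\,\mathrm dA\le C_0(\lambda^{-1}+C\varepsilon)\rho^{m+2}.
$$

The leading constant does not depend on $C_1$. This proves the claim.

*Step 5: iteration.* Consider first $(g,\nu)=(g_*,0)$. By Lemma 5.2 and (5.5), we can fix $C_1$ so that, for all small $\rho_0$, the conditions (5.8) hold at $j=0$ strictly, with $C_1/2$, $2\kappa$, $2\lambda$ in place of $C_1$, $\kappa$, $\lambda$. Note that

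$$
\sum_{\rho_j\ge R\ell}\varepsilon_j\le C\big(\rho_0^{\gamma/(n+1)}+R^{-1}\big).
$$

Fix $\rho_0$ small and $R$ large, so that the claim applies at these scales and the errors in (5.9) sum to at most $\min(\kappa,\lambda)$. By Lemma 4.2, the strict starting conditions persist for $(g,\nu)$ near $(g_*,0)$. The induction then continues as long as $\rho_j\ge R\ell$.

If $\nu>0$, we reach a level with $\rho_j<R\ell$. There

$$
\kappa\le\langle\varphi_\nu,\zeta_j\rangle\le C\ell^{m/2}\|\varphi_\nu\|_{L^2(\Gamma)},
$$

which proves (1). If $\nu=0$, the induction never stops. The centres converge to a point $\bar z$, and (5.8) gives $\varphi_0(\{\bar z\})\ge\kappa$. Together with Step 2, this proves (2).

*Step 6: discontinuity.* Let $\nu=0$, and suppose $q\ge b-\omega$ near $\bar z$ for some $\omega>0$. Apply Harnack's inequality and Hopf's barrier to $q-b+\omega$, using the points found in Step 2. For large $j$ this gives

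$$
q-b+\omega\ge c\,d\,\rho_j^{-n}\quad\text{in }B_{3\rho_j}(z_j),
$$

with $c$ independent of $\omega$. So $w_j\le\omega$, and $w_j$ vanishes where $d>C\omega\rho_j^n$. On the other hand, $s_j$ is nonnegative and uniformly convex on $\Gamma_{2\rho_j}(z_j)$. Hence

$$
c\rho_j^{m+2}\le\int_{\Gamma_{2\rho_j}(z_j)}s_j\,\mathrm dA\le\int_\Omega w_j\le C\omega^2\rho_j^{m+n}.
$$

For $n=2$ this bounds $\omega$ from below. For $n=3$ it is impossible for every $\omega$. This proves (3). ∎

We can now prove the main result.

**Theorem 5.5.** *There is a set $\mathcal G\subset\mathcal A$, open and dense in $\mathcal A$ for the norm of $X$, such that every $g\in\mathcal G$ has the following properties.*

1. *There are $c,C>0$ such that, for all small $\nu>0$,*
$$
c\nu^{\frac{n+5}{2n+6}}\le\|y_\nu-g\|_{L^2(\Gamma)}\le C\nu^{\frac{n+5}{2n+6}},\qquad c\nu^{\frac2{n+3}}\le\|u_0\|^2-\|u_\nu\|^2\le C\nu^{\frac2{n+3}} .
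$$
2. *The functions $-\nu^{-1}p_\nu|_\Gamma$ converge weak-\* to a measure with a nonzero Dirac mass at some $\bar z\in\Gamma$.*
3. *No representative of $u_0$ is continuous at $\bar z$. If $n=3$, then $u_0$ takes each of the values $a$ and $b$ on a nonempty open subset of every neighbourhood of $\bar z$.*

*Proof.* Let $\mathcal G$ be the interior of the set of active targets with these properties. We must show that it is dense in $\mathcal A$.

Let $g\in\mathcal A$. If $\varphi_0$ were a function with values in $[a,b]$, then $u_0=E\varphi_0$ and $\varphi_0=\hat\varphi$, contradicting $g\in\mathcal A$. After changing signs if necessary, we therefore have $\mu^+\ne0$. By Lemma 4.2 this remains true near $g$.

By Lemma 5.3, every neighbourhood of $g$ contains a nonempty open set on which the conclusions of Lemma 5.4 hold. On this set (2) and (3) follow directly. Nash's inequality

$$
\|\varphi\|_{L^2}\le C\|\varphi\|_{H^1}^{m/(m+2)}\|\varphi\|_{L^1}^{2/(m+2)},
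$$

together with Lemmas 4.1 and 5.4, gives $\|\varphi_\nu\|_{H^1}\ge c\,\ell^{-1-m/2}$. As $\Lambda:H^1\to L^2$ is an isomorphism, (3.1) gives the lower bound for the tracking error. The lower bound for the saving follows from (4.5). The upper bounds are Theorem 4.3. ∎

**Corollary 5.6.** *Let $V(\tau)$ be the least value of $\|\eta\|^2$ over $\eta\in U_{ad}$ with $\|S\eta-g\|_{L^2(\Gamma)}\le\tau$. For $g\in\mathcal G$ and small $\tau>0$,*

$$
c\,\tau^{\frac4{n+5}}\le V(0)-V(\tau)\le C\tau^{\frac4{n+5}} .
$$

*Moreover, the state constraint in (3.2) has no Lagrange multiplier in $\mathcal M$.*

*Proof.* The function $V$ is nonincreasing and $V(r_\nu)=\|u_\nu\|^2$, so the estimate follows from Theorem 5.5(1). A multiplier $\pi\in\mathcal M$ would satisfy $u_0=\mathbb P(-E\Lambda^{-1}\pi)$. Lemma 4.2 would then give $\varphi_0=-\Lambda^{-1}\pi\in L^1(\Gamma)$, which has no atoms. ∎

**Remark 5.7.** The projected source condition asks for a multiplier in $L^2(\Gamma)$, so it fails throughout $\mathcal G$. Since $\mathcal G$ is open, its $C^\infty$ elements are dense in $\mathcal A$ for the norm of $X$. We do not claim density in a stronger topology.

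## 6. Discretisation

We use the method of [3], which is based on variational discretisation [10]. Let $S_h$ be the piecewise linear finite element solution operator on quasi-uniform triangulations of inscribed polygonal or polyhedral domains, as in [3, Section 4]. The meshes need not fit $\Gamma$. By [3, Lemma 4.2], for every $\varepsilon>0$,

$$
\|S\eta-S_h\eta\|_\infty\le C_\varepsilon h^{2-\varepsilon}\qquad\forall\eta\in U_{ad}. \tag{6.1}
$$

Let $\Gamma_\sigma$ be a Lipschitz hypersurface that the closest point projection maps bijectively onto $\Gamma$. Write $v^l$ for the lift to $\Gamma$ of a function $v$ on $\Gamma_\sigma$. Let $m_\sigma$ be an inner product on $L^2(\Gamma_\sigma)$ and let $g_\sigma\in L^2(\Gamma_\sigma)$. As in [3, Assumption 5.1], suppose that

$$
\begin{gathered}
\sup_{\Gamma_\sigma}d\le C\sigma^2,\qquad \|g-g_\sigma^l\|_{L^2(\Gamma)}\le C\sigma^2,\\
|m_\sigma(v_1,v_2)-\langle v_1^l,v_2^l\rangle|\le C\sigma^2\|v_1^l\|_{L^2(\Gamma)}\|v_2^l\|_{L^2(\Gamma)}.
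\end{gathered} \tag{6.2}
$$

This includes polyhedral interpolation of $\Gamma$. Put $R_h(\eta)=S_h\eta|_{\Gamma_\sigma}-g_\sigma$. The discrete control $u_{\nu,h}$ minimises

$$
\tfrac12m_\sigma(R_h(\eta),R_h(\eta))+\tfrac\nu2\|\eta\|^2\quad\text{over }U_{ad}.
$$

**Theorem 6.1.** *Let $g\in\mathcal R$ and suppose (6.2) holds. For $\varepsilon>0$, $0<\nu\le\frac14$ and sufficiently small $h$ and $\sigma$,*

$$
\|u_0-u_{\nu,h}\|\le C_\varepsilon\Big(\nu^{\frac1{n+3}}+\frac{h^{2-\varepsilon}+\sigma^2}{\sqrt\nu}\Big),
$$

*with $C_\varepsilon$ independent of $\nu$, $h$ and $\sigma$. In particular, if $\sigma\le Ch$, then*

$$
\|u_0-u_{\nu,h}\|\le C_\varepsilon
\begin{cases}
h^{4/7-\varepsilon}, & n=2,\ \nu=h^{20/7},\\
h^{1/2-\varepsilon}, & n=3,\ \nu=h^{3}.
\end{cases}
$$

*Proof.* Put $\tau=h^{2-\varepsilon}+\sigma^2$. Admissible states are uniformly Lipschitz, so (6.1) and (6.2) give

$$
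\|R_h(\eta)^l-(S\eta-g)\|_{L^2(\Gamma)}\le C\tau\qquad\forall\eta\in U_{ad}.
$$

Write $u=u_{\nu,h}$ and $Y=m_\sigma(R_h(u),R_h(u))$. Comparison with $u_0$ in the discrete problem gives

$$
Y+\nu\|u\|^2\le\nu\|u_0\|^2+C\tau^2 .
$$

For small $\sigma$ we also have $\|Su-g\|_{L^2(\Gamma)}^2\le4Y+C\tau^2$. Hence $J_{4\nu}(u)\le W_0+C\tau^2/\nu$. By (4.3) and (4.4),

$$
\|u-u_{4\nu}\|^2\le C(\ell^2+\tau^2/\nu).
$$

Theorem 4.3 bounds $\|u_0-u_{4\nu}\|$, and the result follows. ∎
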